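# Adaptive Video Streaming with Metadata Preview: A Tight Utility–Backlog Tradeoff for Finite Rate Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider streaming stored video to several users when the wireless channels and the rate-quality profiles follow arbitrary sample paths. Bethanabhotla, Caire and Neely showed that drift-plus-penalty control comes within $O(T/V)$ of the utility of an oracle with $T$-slot lookahead, with average backlog $O(V)$. We improve the order of this tradeoff by letting each user read the chunk sizes and qualities of the next $L$ slots. No future channel state is used. We assume that the transmission rates come from a finite set, that the utilities and the quality gained per bit have bounded slopes, and that the oracle's problem is feasible. For a given $T$, our policy has worst-case backlog $V+O(T)$ and utility gap

$$O\left(\frac TV\Big(\frac{T}{T+L}\Big)^{1/3}+\frac{T^2}{V^2}\right).$$

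A long preview therefore squares the earlier gap. A second version attains the same exponents against every clairvoyant schedule whose backlog stays below a given bound. For linear utility and $T\ge2$, we prove a matching lower bound for every $L$. We also prove that the order $T/V$ cannot be improved if either the preview or the restriction on the rates is removed.

## I. Introduction

Stored video is commonly delivered by adaptive streaming. A file is cut into chunks, each chunk is encoded at several quality levels, and the client requests one level per chunk. In a wireless network, these requests must be coordinated with the scheduling of a shared and unpredictable channel. A backlog of requested bits lets the system spend capacity where it buys the most quality, but it also lengthens the pre-buffering time. The central question is how much backlog is needed for a given loss of utility.

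### A. Motivation and related work

Bethanabhotla, Caire and Neely [1] study this question without statistical assumptions. Their main result [1, Theorem 1] compares the drift-plus-penalty (DPP) policy with an oracle that sees each frame of $T$ slots in advance. Under a slack condition, the utility gap is $O(T/V)$ and the time-averaged backlog is $O(V)$. The analysis follows Neely's universal scheduling [2], which also gives worst-case backlog bounds for flow control.

The closest later work is that of Liang and Modiano [3]. Extending the tracking algorithms of Andrews and Zhang [4], [5], they obtain zero long-run gap with bounded backlog when the set of network events is finite. Their algorithm keeps one action queue per event. In streaming, the event includes the chunk's rate-quality profile, so the backlog bound grows with the number of distinct profiles. They also consider oracles constrained only in their peak backlog. Their lower bound for window oracles is of order $T$ in total regret plus backlog, and does not constrain the long-run gap.

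Inverse-square tradeoffs are known for stochastic power control [6], [7], but they rely on stationary channel statistics. The streaming guarantees in [8], [9] also use stochastic models. Future chunk metadata is used for quality adaptation in [10], and the value of seeing future random arrivals is studied in [11]. We know of no earlier result that quantifies the value of chunk metadata under arbitrary channels.

### B. Contributions

- We introduce a *price ladder*, a backlog-dependent price per bit that each user computes from upcoming metadata. With finite rate sets, bounded slopes and feasible frames, it reduces the gap of [1] to the expression in the abstract (Theorem 1). The quality guarantee holds for each user, the backlog bound holds in every slot, and no slack is needed. Neither bound depends on the number of distinct profiles.
- Under the same conditions on rates and slopes, we obtain the same exponents against every clairvoyant schedule whose backlog is at most a given $b$ (Theorem 2). Such a schedule may use infinite lookahead.
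- For linear utility and $T\ge2$, we prove a matching converse (Theorem 3). In particular, every policy without preview, including those of [1]–[3], has worst-case gap $\Omega(T/V)$ on a class where ours achieves $O(T^2/V^2)$. The converse also shows that preview does not help in the worst case over unrestricted rates.

The ladder, its analysis and the converse are the new ingredients. The scheduling layer adapts the tracking idea of [3]–[5]. Theorem 2 also uses the standard dual treatment of concave objectives [12], [13] and a standard proximity argument [14], [15]. Unlike DPP, our policies need $T$ or $b$ as an input and require a central computation.

## II. System Model

We use the model of [1], with $N$ users served by a set of helpers in slots $t=0,1,\ldots$. Vector inequalities are componentwise.

### A. Time-scales and preview

In slot $t$, user $u$ has a *profile*, which is a finite nonempty set of modes $(B,D)$. Here $B$ is a size in bits and $D$ is a quality. The user must request one mode $(B_u(t),D_u(t))$ in that slot. Chunks are requested every $n\ge1$ slots, and in the other slots the only mode is $(0,0)$.

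**(A1)** Every mode satisfies $0\le B\le\kappa$ and $0\le D\le D_{\max}$. Any two modes of a profile with $B\ge B'$ satisfy $D-D'\le P(B-B')$.

With integer sizes, one can discard dominated modes and take $P=D_{\max}$.

A policy has *preview* $L\in\{1,2,\ldots,\infty\}$ if in slot $t$ it knows the profiles through slot $t+L-1$ and the channel states through slot $t$. The policy of [1] has $L=1$. For stored video, a longer preview only requires reading more metadata.

### B. Request Queue Dynamics

Given the channel state $\omega(t)$, the helpers choose a service vector $\mu(t)$ from a nonempty compact set $\mathcal R(\omega(t))\subset\mathbb R_+^N$. The request queues start empty and evolve as

$$Q_u(t+1)=\max\{Q_u(t)+B_u(t)-\mu_u(t),0\}.\tag{1}$$

The sequences of profiles and channel states are arbitrary. Our restriction on the rates is the following.

**(A2)** There is a matrix $E$ with finitely many columns $e_1,\ldots,e_M\in\mathbb R^N$ with the following property. For every $\omega$ and $w\ge0$, some maximizer $\mu(\omega,w)$ of $w^{\mathsf T}\mu$ over $\mathcal R(\omega)$ is such that every $\mu^*\in\mathcal R(\omega)$ satisfies

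$$\mu^*-\mu(\omega,w)\le Ec$$

for some $c\in[0,1]^M$ with $c_i=0$ whenever $w^{\mathsf T}e_i>0$.

We write $\zeta=\max_u\sum_i|E_{ui}|$.

**Remark 1.** Condition (A2) holds when all service vectors belong to one finite set: take their pairwise differences as the columns. It therefore holds for *any* regions with bounded integer bit counts, although $\zeta$ may be exponentially large in $N$. For a single user, or for users with separate links of arbitrary real capacities, it holds with $M=0$ and $\zeta=0$.

## III. Problem Formulation and Streaming Policy

Let $\overline D_u(t)=\frac1t\sum_{\tau<t}D_u(\tau)$. The network utility is $\sum_u\phi_u(\overline D_u(t))$, where each $\phi_u$ is concave, non-decreasing and $\nu$-Lipschitz on $[0,D_{\max}]$.

As in [1], frame $j$ consists of the slots $jT,\ldots,(j+1)T-1$. The oracle's value $\phi_j^{\rm opt}$ is the optimum, over the modes and service vectors of that frame, of

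$$\text{maximize }\sum_u\phi_u\Big(\frac1T\sum_{t\in\text{frame }j}D_u(t)\Big)\quad\text{subject to }\sum_{t\in\text{frame }j}\big(B_u(t)-\mu_u(t)\big)\le0\ \ \forall u.\tag{2}$$

More generally, a *$b$-bounded schedule* is any sequence of feasible actions, possibly chosen with knowledge of the entire future, whose queues (1) never exceed $b$. We mark its variables with a star.

Concatenating solutions of (2) gives a $2T\kappa$-bounded schedule. Indeed, any interval consists of whole frames and at most two partial frames, so the sum of $B_u^*-\mu_u^*$ over it is at most $2T\kappa$.

Our results are expressed through

$$G(V,L,T)=\frac{T\kappa}{V}\left[\frac{T\kappa}{V}+\Big(\frac{T}{T+L}\Big)^{1/3}\right].$$

### A. The Price Ladder

Fix positive integers $T$ and $K$, and set

$$\Delta=4T\kappa,\quad V=K\Delta,\quad Y=V+\Delta,\quad \ell=\min\{L,2TK^3\},\quad \epsilon=128P\kappa\,G(V,L,T).$$

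We describe the ladder of one user and omit the index $u$. The points $\Delta,2\Delta,\ldots,K\Delta$ divide the real line into cells $I_0,\ldots,I_K$, each containing its left endpoint if it has one.

For $X\in\mathbb R_+^K$, put $X_0=X_1$ and $X_{K+1}=X_K$, and define

$$s_k=\frac PK(k+X_{k+1}-X_k)\quad(0\le k\le K),\qquad g_k=1+X_{k+1}-2X_k+X_{k-1}\quad(1\le k\le K).$$

We call $s_k$ the *price* of cell $I_k$. Note that $s_0=0$, $s_K=P$ and $s_k-s_{k-1}=Pg_k/K$.

Let $\widetilde X$ interpolate the points $(k\Delta,X_k)$ linearly, and be constant outside $[\Delta,K\Delta]$. The potential

$$U^X(y)=\frac PK\Big[\sum_{k=1}^K(y-k\Delta)^++\Delta\widetilde X(y)\Big]$$

has slope $s_k$ on $I_k$.

The *mode at price $s$* is the mode maximizing $D-sB$, with ties resolved toward smaller size. Its size $\beta_t(s)$ in slot $t$ is non-increasing in $s$. By (A1), the mode at any price $s\ge P$ has the smallest available size.

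Time is divided into blocks of $\ell$ slots. At the start of a block, the user sets $X=0$ and processes the slots of the block in *reverse* order. For slot $t$, it performs three steps:

1. Record $U_t^+=U^X$ and its prices.
2. Update all coordinates simultaneously by
$$X_k\leftarrow X_k+a_kg_k,\qquad a_k=\frac2\Delta\big(\beta_t(s_{k-1})-\beta_t(s_k)\big).\tag{3}$$
3. Record $U_t=U^X$.

This requires only preview $\ell\le L$. The update raises the potential at those cell boundaries where the choice of mode changes. It acts on the prices like a step of a heat equation, and the next lemma limits its cumulative effect.

**Lemma 1.** *For every sequence of profiles, $U_t$ and $U_t^+$ are convex, non-decreasing, and constant on $(-\infty,\Delta]$. On $(-\infty,Y]$ they satisfy $0\le U_t^+\le U_t\le5PV$. Moreover,*

$$U_{t+1}\le U_t^++\ell\epsilon\,\mathbf 1\{\ell\text{ divides }t+1\}.\tag{4}$$

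*Proof.* Initially $g_k=1$. Suppose that all $g_k\ge0$. Then the prices are ordered, so $a_k\ge0$, and telescoping gives $\sum_ka_k\le2\kappa/\Delta=1/(2T)$. Write $x_k=a_kg_k$. After the update, the new $g_k$ is at least $g_k-2x_k=(1-2a_k)g_k\ge0$. Hence the prices remain ordered and $X$ only increases.

Let $\mathcal E(X)=\sum_{k=1}^{K-1}(X_{k+1}-X_k)^2$. Since $x\ge0$ and $a_k\le1/2$, we have $\mathcal E(x)\le2\sum_kx_k^2\le\sum_ka_kg_k^2$. Summation by parts then gives

$$\mathcal E(X+x)-\mathcal E(X)=2\sum_kx_k(1-g_k)+\mathcal E(x)\le\sum_ka_k(2g_k-g_k^2).$$

Now sum over all updates of a block, and let $X$ be the final vector. Put $\Lambda=\ell/(2T)$ and $S=\sum_kX_k$. With sums running over both slots and coordinates, we have $\sum a\le\Lambda$ and $\sum ag=S$, and

$$0\le\mathcal E(X)\le2S-\sum ag^2,\qquad \mathcal E(X)\le\sum a\le\Lambda.$$

The last inequality uses $2g-g^2\le1$. By Cauchy–Schwarz, $S^2\le\Lambda\sum ag^2\le2\Lambda S$, so $S\le2\Lambda$.

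For $v,v'\ge0$, concavity of the square root gives $|v^{3/2}-v'^{3/2}|\le\frac32\sqrt{(v+v')/2}\,|v-v'|$. Sum this between a smallest and a largest coordinate of $X$ and apply Cauchy–Schwarz:

$$\max_kX_k^{3/2}\le(S/K)^{3/2}+\tfrac32\sqrt{S\,\mathcal E(X)}.$$

Since also $\max_kX_k\le S$, we obtain

$$\max_kX_k\le2\Lambda\min\{1,\ K^{-1}+\Lambda^{-1/3}\}.\tag{5}$$

As $\Lambda\le K^3$, this is at most $4K^2$. Thus $U^X\le PV+4PV$ on $(-\infty,Y]$.

Inside a block, $U_{t+1}=U_t^+$. At a block boundary, $U_{t+1}-U_t^+$ is at most $(P\Delta/K)\max_kX_k$, where $X$ is the final vector of the new block. By (5) and the choice of $\ell$, this is at most

$$\ell\,\frac{4P\kappa}{K}\left[\frac2K+\Big(\frac{3T}{T+L}\Big)^{1/3}\right]\le\ell\epsilon.\qquad\blacksquare$$

**Lemma 2.** *Let $y^\circ\le Y$ and $|y-y^\circ|\le\Delta/4$. In slot $t$, let $(B,D)$ be the mode at the price that $U_t^+$ assigns to the cell of $y$, and let $(B^*,D^*)$ be any mode. Then $y^+=\max\{0,y^\circ+B-B^*\}$ satisfies*

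$$y^+\le Y,\qquad U_t^+(y^+)+D^*-D\le U_t(y^\circ).\tag{6}$$

*Proof.* Put $y'=y^\circ+B-B^*$. Both $y$ and $y'$ are within $\Delta/4$ of $y^\circ$. If $y'>Y$, then $y\in I_K$. In that case $B$ is the smallest size, so $y'\le y^\circ\le Y$, a contradiction. This proves the first claim.

Let $s$ and $s'$ be the prices of the cells of $y$ and $y'$, and let $(B',D')$ be the mode at price $s'$. We have $U_t^+(y^+)=U_t^+(y')$. Convexity and the optimality of the two modes give

$$\begin{aligned}U_t^+(y')-U_t^+(y^\circ)+D^*-D&\le s'(B-B^*)+D^*-D\\&\le s'(B-B')+D'-D\le(s'-s)(B-B').\end{aligned}$$

If the two cells coincide, the right side is zero and (6) follows. Otherwise the cells are $I_{k-1}$ and $I_k$ for some $k$ with $|y^\circ-k\Delta|\le\Delta/4$. By (3), the right side then equals $\frac12(U_t-U_t^+)(k\Delta)$. The function $U_t-U_t^+$ interpolates nonnegative values, so its value at $y^\circ$ is at least $\frac34(U_t-U_t^+)(k\Delta)$. $\blacksquare$

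### B. The Ladder Policy

In each slot, the controller supplies a level $y_u$ to each user and a vector $z\in[0,A]^M$ to the helpers. The constant $A$ is specified below. The vector $z$ is always *reduced*, meaning that it has the least Euclidean norm among all $z'\in[0,A]^M$ with $Ez'\ge Ez$.

*1) Control actions at the user nodes.* User $u$ requests the mode at the price that $U_{u,t}^+$ assigns to the cell of $y_u$.

*2) Control actions at the helper nodes.* The helpers use the max-weight vector $\mu(t)=\mu(\omega(t),w)$, with $w$ given by the next lemma.

**Lemma 3.** *For every reduced $z$ there is $w\ge0$ with the following property. For all $\omega$ and $\mu^*\in\mathcal R(\omega)$, some $c\in[0,1]^M$ satisfies*

$$\mu^*-\mu(\omega,w)\le Ec,\qquad c_i=0\text{ whenever }z_i>0.\tag{7}$$

*Proof.* The vector $z$ minimizes $\frac12\|z'\|^2$ subject to linear constraints. Let $w\ge0$ be a Lagrange multiplier for $Ez'\ge Ez$. The optimality conditions give $z_i=\min\{A,(w^{\mathsf T}e_i)^+\}$. Thus $z_i>0$ implies $w^{\mathsf T}e_i>0$, and (A2) applies. $\blacksquare$

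*3) Computing $y$ and $z$: the frame version.* Take $A=T$, $y^\circ(0)=0$ and $z^\circ(0)=0$. Throughout frame $j$, use $y=y^\circ(jT)$, and let $z$ be the least-norm vector in $[0,T]^M$ with $Ez\ge Ez^\circ(jT)$. This vector is reduced.

When the frame ends, all its data are known. The controller solves (2), obtaining starred actions and corresponding vectors $c(t)$ from (7). For each slot $t$ of that frame it sets

$$y_u^\circ(t+1)=\max\{0,y_u^\circ(t)+B_u(t)-B_u^*(t)\},\qquad z^\circ(t+1)=z+\sum_{\tau=jT}^tc(\tau).\tag{8}$$

*4) Computing $y$ and $z$: the backlog version.* This version takes $b$ as its input and never computes an oracle's actions.

Call a nonzero vector in the kernel of $[I,\ E,\ -I]$ *elementary* if its support is minimal. Let $\chi$ be the largest ratio between the magnitudes of two nonzero entries of an elementary vector. This is the circuit imbalance [14]. It is finite because there are finitely many elementary vectors up to scaling. Set

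$$A=\chi Nb+1,\qquad T_b=\max\{1,\lceil\chi Nb/\kappa\rceil\},$$

and build the ladders with $T=T_b$.

Fairness is handled by weights $\theta_u(t)\in[0,\nu]$, which are rescaled versions of the virtual queues in [1]. Let $\theta_u(0)=0$, and let $\gamma_u(t)$ maximize $\phi_u(\gamma)-\theta_u(t)\gamma$ over $[0,D_{\max}]$. With $\Pi$ denoting projection, update

$$\theta_u(t+1)=\Pi_{[0,\nu]}\Big[\theta_u(t)+\frac{\nu\,(\gamma_u(t)-D_u(t))}{D_{\max}\sqrt{t+1}}\Big].\tag{9}$$

Define

$$W_t(q)=\min\Big\{\sum_u\theta_u(t)U_{u,t}(y_u):\ y+Ez=q,\ y\le Y\mathbf 1,\ z\in[0,A]^M\Big\}.\tag{10}$$

In slot $t$, the controller solves (10) at $q(t)=Q(t)-(b+A\zeta)\mathbf 1$ and selects an optimal pair $(y,z)$ with least $\|z\|$. Appendix B shows that this problem is feasible whenever a $b$-bounded schedule exists. The selected $z$ is reduced, because any $z'$ in the box with $Ez'\ge Ez$ is also optimal.

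## IV. Policy Performance

Our main result uses the same oracle as [1, Theorem 1].

**Theorem 1.** *Assume (A1) and (A2), and let $V$ be a positive multiple of $4T\kappa$. On every sample path for which (2) is feasible in all frames, the frame version with preview $L$ satisfies, for all $u$ and $t\ge1$,*

$$Q_u(t)\le V+T(6\kappa+\zeta),\qquad \overline D_u(t)\ge\overline D{}_u^*(t)-128P\kappa\,G(V,L,T)-\frac{5PV}{t}.$$

*Here the star refers to the frame solutions computed by the controller. Consequently, for every $F\ge1$,*

$$\sum_u\phi_u\big(\overline D_u(FT)\big)\ge\frac1F\sum_{j<F}\phi_j^{\rm opt}-N\nu\Big(128P\kappa\,G(V,L,T)+\frac{5PV}{FT}\Big).$$

*Proof.* See Appendix A. $\blacksquare$

For fixed $T$, the long-run gap is $O(V^{-1})$ without preview, $O(V^{-4/3})$ with preview of order $V$, and $O(V^{-2})$ with preview of order $V^3$. The rate regions enter only through the additive backlog term $T\zeta$.

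The frame version learns the oracle's actions with a delay of one frame. The next result allows a competitor whose actions are never revealed. For a schedule and a window length $H$, write

$$\phi^*_{j,H}=\sum_u\phi_u\Big(\frac1H\sum_{t=jH}^{(j+1)H-1}D_u^*(t)\Big).$$

**Theorem 2.** *Assume (A1), and fix $b\ge0$.*

*(a) Assume (A2), and let $V$ be a positive multiple of $4T_b\kappa$. On every sample path admitting a $b$-bounded schedule, the backlog version keeps $Q_u(t)\le V+4T_b\kappa+b+2A\zeta$. For every such schedule and all $F,H\ge1$,*

$$\sum_u\phi_u\big(\overline D_u(FH)\big)\ge\frac1F\sum_{j<F}\phi^*_{j,H}-N\nu\Big(\epsilon+\frac{10PV+4HD_{\max}}{\sqrt{FH}}\Big),\tag{11}$$

*where $\epsilon=128P\kappa\,G(V,L,T_b)$.*

*(b) In place of (A2), assume that all rates are at most $\kappa$ and that every profile has a mode of size zero. Let $V\ge\kappa$. Use prices $s_u=PQ_u(t)/V$ and scheduling weights $w_u=\theta_u(t)s_u$, with $\theta$ given by (9). Then $Q_u(t)\le V+\kappa$, and (11) holds for every $b$-bounded schedule with $\epsilon=2P\kappa(b+\kappa)/V$.*

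*Proof.* See Appendix B. $\blacksquare$

Part (a) covers the oracles (2) for all $T\le b/(2\kappa)$ simultaneously, and its long-run gap does not depend on $H$. Its constants depend on the network through $\chi$, which can be exponentially large. Part (b) is DPP with slowly varying fairness weights. We include it to show that the stronger benchmark remains available for unrestricted rate regions, at the order of [1].

We now turn to the converse. Take $n=1$, $\kappa=D_{\max}=2$, $P=1$ and $\phi_u(x)=x$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all $T\ge2$, $V\ge T$ and $1\le L\le\infty$. In each setting below, every policy with preview $L$, possibly randomized, has a deterministic sample path on which either*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_u\mathbb E[Q_u(\tau)]>V$$

*or*

$$\liminf_{F\to\infty}\Big(\frac1F\sum_{j<F}\phi_j^{\rm opt}-\sum_u\mathbb E\big[\overline D_u(FT)\big]\Big)\ge\epsilon_0.$$

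*(a) With one user, at most three modes per chunk and rates in $\{1,2\}$, this holds for $\epsilon_0=c_0G(V,L,T)$.*

*(b) With two users and real rates in $[1,2]$, this holds for $\epsilon_0=c_0T/V$.*

*All these paths satisfy (A1), and every profile contains the mode $(0,0)$.*

*Proof.* See Appendix C. $\blacksquare$

The instances have a zero-size mode and positive link rates, which are the conditions used in the proof in [1]. Thus that theorem is order-optimal in its own model. Part (a) with $L=1$ shows that an improvement needs preview. Part (b) with $L=\infty$ shows that it also needs a restriction on the rates. We claim no converse for strictly concave utilities.

**Corollary 1.** *Consider the single-user setting of Theorem 3(a), with $T\ge2$ and $V\ge20T$. The least worst-case long-run gap achievable with preview $L$ and backlog at most $V$ is $\Theta(G(V,L,T))$, with absolute constants. This holds for both average and worst-case backlog constraints.*

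*Proof.* Here $\zeta=0$. Apply Theorem 1 with the largest multiple $V'$ of $8T$ such that $V'+12T\le V$. Then $V'\ge V/4$, which gives the upper bound. Theorem 3(a) gives the lower bound. $\blacksquare$

## V. Wireless System Model with Massive MU-MIMO Helpers

In the massive MU-MIMO model of [1, Section V], helpers choose their user subsets independently, and each user adds the rates it receives. By channel hardening, a scheduled user's rate depends only on the large-scale gains and the size of the subset.

Suppose that helper $h$ has $n_h$ neighbors and serves at most $S$ of them at once. Suppose also that each rate is rounded down to zero or to one of $J$ modulation and coding rates, the largest being $\mu_{\max}$. Helper $h$ then has at most $(n_hJ+1)^S$ possible service vectors over all channel states.

Take as columns of $E$ the differences of these vectors, separately for each helper. Max-weight scheduling decouples across helpers. Hence $\mu^*-\mu(\omega,w)$ is a sum of one column per helper, each with $w^{\mathsf T}e_i\le0$. This proves (A2), with

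$$\zeta\le\mu_{\max}\max_u\sum_{h\text{ adjacent to }u}(n_hJ+1)^{2S}.$$

Theorems 1 and 2(a) therefore apply under arbitrary mobility within the given neighborhoods. For a fixed subset size, each helper still finds its best subset by sorting weighted rates, as in [1].

## VI. Pre-buffering

The worst-case backlog bounds also prevent stalls. Consider an unending session in which chunks are delivered in order and every chunk has at least $B_{\min}>0$ bits. Let $\widehat Q$ be the backlog bound of Theorem 1 or Theorem 2(a).

If a chunk is incomplete at the end of the slot in which the $i$-th later chunk is requested, all $i$ later chunks are still queued. This forces $iB_{\min}<\widehat Q$. A fixed pre-buffering time of $n\lceil\widehat Q/B_{\min}\rceil+1$ slots therefore rules out every stall under the hypotheses of either theorem.

## Appendix A. Proof of Theorem 1

The variable $y_u^\circ$ changes by at most $\kappa$ per slot. It therefore stays within $T\kappa=\Delta/4$ of the level used during the frame. By induction, Lemma 2 applies in every slot and $0\le y_u^\circ(t)\le Y$.

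Combining (4) and (6) gives

$$D_u^*(t)-D_u(t)\le U_{u,t}(y_u^\circ(t))-U_{u,t+1}(y_u^\circ(t+1))+\ell\epsilon\,\mathbf 1\{\ell\text{ divides }t+1\}.$$

The sum over the first $t$ slots is at most $5PV+t\epsilon$, which is the per-user quality bound. The utility bound follows from monotonicity, the Lipschitz condition, and Jensen's inequality applied to the oracle's frame averages.

For the backlog, first note that $z^\circ(t)\in[0,T]^M$. Within a frame, (7) leaves the positive coordinates of $z$ unchanged. Every other coordinate starts at zero and receives $T$ increments, each at most one.

By (8) and the choice of $z$,

$$B_u(t)-B_u^*(t)\le y_u^\circ(t+1)-y_u^\circ(t),\qquad \mu^*(t)-\mu(t)\le Ez^\circ(t+1)-Ez^\circ(t).$$

Over any interval, the sums of $B_u-B_u^*$, $B_u^*-\mu_u^*$ and $\mu_u^*-\mu_u$ are thus at most $Y$, $2T\kappa$ and $T\zeta$, respectively. Finally, (1) gives

$$Q_u(t)=\max_{0\le t'\le t}\sum_{\tau=t'}^{t-1}\big(B_u(\tau)-\mu_u(\tau)\big)\le V+T(6\kappa+\zeta).\qquad\blacksquare$$

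## Appendix B. Proof of Theorem 2

We use the conformal decomposition theorem [16], [14]. It states that every vector of a subspace is a sum of elementary vectors of that subspace, each of whose nonzero entries has the same sign as the corresponding entry of the original vector.

**Lemma 4.** *Suppose that $x=(y,z)$ is optimal in (10) at $q$, and that (10) is feasible at $q'$. Then some optimal solution $x'$ at $q'$ satisfies $\|x'-x\|_\infty\le\chi\|q'-q\|_1$.*

*Proof.* Let $x''$ be optimal at $q'$, and decompose $(x''-x,q'-q)$ conformally in the kernel of $[I,E,-I]$. Let $(d,0)$ be the sum of the terms whose last block is zero, and let $(d',q'-q)$ be the sum of the others. Each of the latter terms has sup-norm at most $\chi$ times the $1$-norm of its last block. By sign agreement, $\|d'\|_\infty\le\chi\|q'-q\|_1$.

The points $x+d$ and $x+d'$ lie coordinatewise between $x$ and $x''$. They are therefore feasible at $q$ and $q'$, respectively. Since the objective $f$ is separable and convex,

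$$f(x+d)+f(x+d')\le f(x)+f(x'').$$

As $f(x+d)\ge f(x)$, the point $x+d'$ is optimal at $q'$. $\blacksquare$

*Drift bound for part (a).* Fix a $b$-bounded schedule, and put $q^\circ(t)=Q(t)-Q^*(t)-A\zeta\mathbf 1$. Then $q(t)\le q^\circ(t)\le q(t)+b\mathbf 1$. Lowering $q$ preserves feasibility in (10) and does not increase its value.

We show by induction that (10) is feasible at $q^\circ(t)$. This holds at $t=0$ with $z=0$. Suppose it holds at $t$, so that the policy's pair $(y,z)$ exists. By Lemma 4, some optimal pair $(y^\circ,z^\circ)$ at $q^\circ(t)$ is within $\chi Nb\le\Delta/4$ of $(y,z)$ in sup-norm.

Take $c$ from (7) for $\mu^*(t)$, and define

$$y_u^+=\max\{0,y_u^\circ+B_u(t)-B_u^*(t)\},\qquad z^+=z^\circ+c.$$

Lemma 2 gives $y^+\le Y\mathbf 1$. If $c_i>0$, then $z_i=0$, and hence $z_i^+\le\chi Nb+1=A$. Thus $z^+\in[0,A]^M$.

We claim that $q^\circ(t+1)\le y^++Ez^+$. If $Q_u(t+1)=0$, then $q_u^\circ(t+1)\le-A\zeta\le y_u^++(Ez^+)_u$. Otherwise (1) gives

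$$q_u^\circ(t+1)\le q_u^\circ(t)+B_u(t)-B_u^*(t)+\mu_u^*(t)-\mu_u(t),$$

and the claim follows from (7).

This completes the induction. Feasibility gives $q_u^\circ\le Y+A\zeta$, and hence the stated backlog bound.

Using $(y^+,z^+)$ to bound $W_{t+1}$, Lemmas 1 and 2 yield

$$\begin{aligned}W_{t+1}(q^\circ(t+1))-W_t(q^\circ(t))\le{}&\sum_u\theta_u(t)\big(D_u(t)-D_u^*(t)\big)\\&+N\nu\ell\epsilon\,\mathbf 1\{\ell\text{ divides }t+1\}+5PV\|\theta(t+1)-\theta(t)\|_1.\end{aligned}$$

By (9), each $\theta_u$ has total variation at most $2\nu\sqrt t$ over the first $t$ slots. Since $W_0=0$ and $W_t\ge0$, summation gives

$$\sum_{\tau<t}\sum_u\theta_u(\tau)\big(D_u^*(\tau)-D_u(\tau)\big)\le N\nu\big(t\epsilon+10PV\sqrt t\big).\tag{12}$$

*Drift bound for part (b).* When $Q_u\ge V$, the user requests zero bits. Hence $Q_u\le V+\kappa$.

Let $U(v)=P(v^+)^2/(2V)$ and $v_u=Q_u-Q_u^*$, so that $U(v_u)\le2PV$. Put $d_u=B_u-\mu_u-B_u^*+\mu_u^*$. We have $|d_u|\le2\kappa$ and $|U'(v_u)-s_u|\le Pb/V$. Considering the cases $Q_u(t+1)=0$ and $Q_u(t+1)>0$ as above, we get

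$$U(v_u(t+1))\le U(v_u(t)+d_u)\le U(v_u(t))+s_ud_u+\frac{2P\kappa(b+\kappa)}V.$$

The choices of modes and service give $\sum_u\theta_us_ud_u\le\sum_u\theta_u(D_u-D_u^*)$. Telescoping $\sum_u\theta_uU(v_u)$ therefore proves (12), with the $\epsilon$ of part (b).

*From (12) to utility.* Fix a user and omit its index. Let $\phi^\dagger(\theta)=\max_{0\le\gamma\le D_{\max}}\{\phi(\gamma)-\theta\gamma\}$. Since $\phi$ has a supergradient in $[0,\nu]$ at every point,

$$\phi(x)=\min_{0\le\theta\le\nu}\{\theta x+\phi^\dagger(\theta)\}.$$

Update (9) is projected subgradient descent on the convex functions $\theta D(\tau)+\phi^\dagger(\theta)$. On an interval of length $\nu$, with subgradients bounded by $D_{\max}$ and these step sizes, its regret after $t$ steps is at most $\frac32\nu D_{\max}\sqrt t$ [12]. Thus

$$t\,\phi(\overline D(t))\ge\sum_{\tau<t}\big[\theta(\tau)D(\tau)+\phi^\dagger(\theta(\tau))\big]-\tfrac32\nu D_{\max}\sqrt t.\tag{13}$$

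Let $\bar d_j$ be the average of $D^*$ over window $j$. Using $\phi^\dagger(\theta)\ge\phi(\bar d_j)-\theta\bar d_j$ and summing over that window, we obtain

$$\sum_\tau\big[\theta(\tau)D^*(\tau)+\phi^\dagger(\theta(\tau))\big]\ge H\phi(\bar d_j)+\sum_\tau\big(\theta(\tau)-\theta(jH)\big)\big(D^*(\tau)-\bar d_j\big).$$

For $t=FH$, the total variation bound shows that the last terms sum over all windows to at least $-2H\nu D_{\max}\sqrt t$. Summing over users and combining with (12) and (13) proves (11). $\blacksquare$

## Appendix C. Proof of Theorem 3

Notation introduced here is local to this appendix. Let

$$T'=\lfloor T/2\rfloor\ge T/3,\qquad K=\lceil18V/T\rceil,\qquad \sigma=\frac1{16K}.$$

In each frame, call the first $T'$ slots *early* and the next $T'$ slots *late*. Frame $j$ is specified by $p_j\in[0,1]$ and $\delta_j\in\{0,1\}$. The value $\delta_j$ affects only the channel in the late slots.

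All choices below depend on expectations over the policy's randomness, so the resulting path is deterministic. Write $q_j=\mathbb E[Q_1(jT)]/T'$.

### A. The two instances

*Instance (a).* Every slot offers the modes $(0,0)$ and $(1,1)$. Early slots also offer $(2,1+p_j)$. The rate is $1+\delta_j$ in late slots and $1$ otherwise.

Let $\alpha_j$ be the expected fraction of early slots in which the top mode is requested. Let $T'\xi_j$ be the expected number of zero modes requested in the frame. The policy's expected total quality in the frame is $T+T'(\alpha_jp_j-\xi_j)$. The oracle can obtain $T+T'\delta_jp_j$ by using the top mode exactly when $\delta_j=1$.

*Instance (b).* Quality equals size. User 1 has sizes $\{0,2\}$ in early slots and $\{0,1\}$ otherwise. User 2 has as its sizes all multiples of $\sigma/16$ in $[0,2]$, and $p_j$ is also such a multiple. The rate region is $\{(2,1),(1,1+p_j)\}$ in early slots, $\{(1+\delta_j,1)\}$ in late slots, and $\{(1,1)\}$ in any remaining slot. The video is thus fixed in advance.

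Let $\alpha_j$ be the expected fraction of early slots using $(1,1+p_j)$. Write user 1's expected total request in the frame as $T+T'-T'\xi_j$. User 2's cumulative quality is at most its cumulative service plus its final backlog. The oracle obtains $2T+T'+T'\delta_jp_j$ by using $(1,1+p_j)$ exactly when $\delta_j=1$.

In both instances, $\alpha_j\in[0,1]$ does not depend on $\delta_j$, we have $\xi_j\ge0$, and

$$q_{j+1}\ge q_j+\alpha_j-\delta_j-\xi_j.\tag{14}$$

Put $R_j=(\delta_j-\alpha_j)p_j+\xi_j$. The expected total quality gap over $F$ frames is at least

$$T'\sum_{j<F}R_j-\mathbb E[Q_2(FT)],\tag{15}$$

where the last term is absent in (a).

We may assume that the limsup in the theorem is at most $V$ on the constructed path. Queues change by at most $2$ per slot, which has two consequences. First, $\mathbb E[Q_u(t)]=O(\sqrt t)$. Second,

$$\limsup_F\frac1F\sum_{j<F}q_j\le\frac{V+2T}{T'}\le\frac K2.$$

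Hence the frames with $q_j<K$ have lower density at least $1/2$.

### B. Choice of the late channel

Call a continuously differentiable convex function $\Phi$ *admissible* if $0\le\Phi'\le1$ and, on $[-8K,8K]$, its derivative increases at a rate between $\sigma/2$ and $3\sigma/2$. One example is the function $\Psi$ with $\Psi(0)=0$ and $\Psi'(q)=\Pi_{[0,1]}(1/2+\sigma q)$.

Given an admissible $\Phi$, put

$$s=\Phi'(q_j),\qquad \Gamma_j=R_j+\Phi(q_{j+1})-\Phi(q_j).$$

Call frame $j$ a *hit* if $q_j\le7K$ and $|p_j-s|\le\sigma/16$.

At a hit, choose $\delta_j$ so that $|\delta_j-\alpha_j|\ge1/2$. Since $\Phi$ is non-decreasing and $1$-Lipschitz, (14) gives $\xi_j+\Phi(q_{j+1})\ge\Phi(q_j+\alpha_j-\delta_j)$. Hence

$$\Gamma_j\ge(\delta_j-\alpha_j)(p_j-s)+\frac\sigma4(\delta_j-\alpha_j)^2\ge\frac\sigma{32}.\tag{16}$$

In every other frame, choose $\delta_j=\mathbf 1\{p_j>s\}$. Then (14) gives

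$$R_j+s(q_{j+1}-q_j)\ge(\delta_j-\alpha_j)(p_j-s)+(1-s)\xi_j\ge0,$$

so that $\Gamma_j\ge\Phi(q_{j+1})-\Phi(q_j)-s(q_{j+1}-q_j)$.

Together, the two cases show that $\Gamma_j\ge0$ in every frame. They also show that

$$\Gamma_j\ge10^{-4}\sigma\quad\text{if frame }j\text{ is a hit, or if }q_j\le7K\text{ and }|q_{j+1}-q_j|\ge\tfrac1{48}.\tag{17}$$

### C. Proof of part (b)

Use $\Phi=\Psi$, and let $p_j$ be a multiple of $\sigma/16$ nearest to $\Psi'(q_j)$. This choice is allowed for any preview, because $p_j$ is a channel parameter.

Every frame with $q_j<K$ is a hit. Summing (16) and using $\Psi(q_F)=o(F)$ gives $\liminf_F\frac1F\sum_{j<F}R_j\ge\sigma/64$. By (15), the gap per slot is at least $\sigma/192$. Since $K\le19V/T$, part (b) follows.

### D. Proof of part (a)

Here $p_j$ is video metadata, so it must be fixed before it enters the preview. Let $\lambda=\lceil L/T\rceil$. For finite $L$, it suffices to fix $p_{j+\lambda}$ at the start of frame $j$, when $q_j$ is already determined. Put

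$$k=\min\{K,\lceil\lambda^{1/3}\rceil\}.$$

A *sweep centered at $o$* consists of $128k+1$ consecutive frames with

$$p=\tfrac12+\sigma\big(o-2k+i/16\big),\qquad i=0,\ldots,128k.$$

For $0\le o<K$, these values lie in $[0,1]$.

Whenever $q_j<K$ and no phase is in progress, start a *phase* with center $o=k\lfloor q_j/k\rfloor$. A phase consists of a waiting period followed by $5000k^2$ sweeps centered at $o$. There are two cases.

- If $k<K$, the waiting period lasts $\lambda\le k^3$ frames. This allows the sweeps to be fixed in time. All frames outside sweeps have $p=0$.
- If $k=K$, the center is always zero. The whole video is then the periodic repetition of this one sweep, fixed in advance. The waiting period lasts until the next repetition begins.

In both cases, a phase lasts at most $10^6k^3$ frames.

Define

$$\psi(v)=\begin{cases}\frac12-\frac{v^2}4,&|v|\le1,\\[2pt] \frac{(2-|v|)^2}4,&1\le|v|\le2,\\[2pt] 0,&|v|\ge2.\end{cases}$$

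Outside phases we use $\Phi=\Psi$. Within a phase we use

$$\Phi(q)=\Psi(q)+\tau\sigma k^2\psi\big((q-o)/k\big).$$

The coefficient $\tau$ is set to $1$ when the phase starts. It is lowered by $1/(5000k^2)$ at the start of each sweep, and so ends at zero. These functions are admissible, since $|\psi''|\le1/2$ almost everywhere and the added term is supported in $[-2K,3K]$.

Starting a phase raises $\Phi(q_j)$ by at least $\sigma k^2/4$. Starting a sweep lowers it by at most $10^{-4}\sigma$, and does so only if $|q_j-o|<2k$. We claim that in this case some frame of the sweep has $\Gamma\ge10^{-4}\sigma$.

Suppose not. By (17) and induction, the sweep contains no hit, each step of $q$ is smaller than $1/48$, and $q\le3K+128k/48<7K$ throughout. Consider $(p-\Phi'(q))/\sigma$ along the sweep. It starts in $[-4k,0]$, because $\Phi'=\Psi'$ at $o\pm2k$. In each frame it increases by between $1/32$ and $3/32$. It is therefore nonnegative after $128k$ steps, and it must have entered $[-1/16,1/16]$ on the way. That frame is a hit, a contradiction.

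Now telescope $\Phi(q_j)$ over $F$ frames, including the changes of $\Phi$ between frames. By the claim, each decrease is offset by a $\Gamma_j$ from its own sweep, except possibly for one unfinished sweep. Thus

$$\sum_{j<F}R_j\ge\frac{\sigma k^2}{4}\cdot(\text{number of phases started})-o(F).$$

Every frame with $q_j<K$ belongs to a phase. Hence at least $(F/2-o(F))/(10^6k^3)$ phases have started. By (15), the long-run gap per slot is at least

$$\frac{\sigma}{24\cdot10^6\,k}=\frac{1}{384\cdot10^6\,Kk}.$$

Finally, $K\le19V/T$ and

$$\frac1k\ge\max\Big\{\frac1K,\ \frac12\Big(\frac T{T+L}\Big)^{1/3}\Big\}.$$

The gap is therefore at least an absolute constant times $G(V,L,T)$. $\blacksquare$
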